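\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tal}{\tilde{\alpha}}
\newcommand{\tbt}{\tilde{\beta}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\hq}{\widehat{q}}

\begin{document}

\title{Moment stability of cyber-physical systems:\\ a short proof of Huang's Lyapunov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Huang's Lyapunov criterion for $p$th moment exponential stability of cyber-physical systems (CPSs). The systems are stochastic impulsive differential equations with locally Lipschitz coefficients of linear growth. The criterion asks for two Lyapunov functions obeying coupled linear inequalities, a contraction condition at the impulses, and an upper bound on the impulse intervals. We prove it in full generality by passing one exponentially weighted supremum through three estimates, with no analysis of crossing times and no appeal to another stability theorem. Under the same Lyapunov conditions, the argument gives a closed-form bound on the impulse intervals that is never more restrictive than the original. In one of Huang's sampled-data examples it more than doubles the guaranteed sampling interval.
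\end{abstract}

\section{Introduction}

A feedback loop closed through a computer couples a plant that evolves continuously with data that are refreshed at isolated instants. A basic question is how far apart those instants may be before stability is lost \cite{astrom}. For deterministic sampled-data and networked systems it has been studied by small-gain arguments \cite{kj,nt} and by Lyapunov functions \cite{ctn}. Related dwell-time conditions are available for interconnected impulsive systems \cite{dkmn}, linear positive impulsive systems \cite{briat17} and linear stochastic impulsive systems \cite{briat16}. For sampled-data control of stochastic systems see also \cite{mao13,you}.

Huang \cite{huang19,huang23} models a cyber-physical system (CPS) by stochastic impulsive differential equations (SiDEs) with a physical state $x$ and a cyber state $y$. In \cite{huang19}, $y$ does not act on $x$. In \cite{huang23} the loop is closed, and the main result, \cite[Theorem 1]{huang23}, is a Lyapunov criterion for $p$th moment exponential stability on which the design methods of that paper rest. Its proof, the only one we know of, starts from an input-to-state stability estimate and forms the maximum of two weighted expectations. It then partitions the time axis in two ways and excludes, case by case, a first time at which the maximum reaches a given level. The degenerate case $\alpha_2=0$ in \eqref{LV} below is referred to the argument of \cite{huang19}.

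In this paper we prove the whole theorem by the three estimates \eqref{est1}--\eqref{est3}. An exponential bound on the Lyapunov function of $y$ gives one for $x$. Together they bound $y$ just after each impulse, and hence between impulses, with a smaller constant than at the start. The constant is therefore controlled by the initial data. We use only the It\^o formula, Fatou's lemma, and the standard existence and moment theorems for equations without impulses.

The method is not ours. It is the small-gain argument \cite{jtp,zames} combined with exponential weighting \cite{dv}, which is used in supremum form in, e.g., \cite{kk}. The closest precedent is the work of Ne\v{s}i\'c and Teel \cite{nt}, who bound the transfer intervals of deterministic networked systems by an $L_p$ small-gain argument. Their bound has the same logarithmic form as \eqref{taustar} below. What we add is that this reasoning, applied directly to expectations, proves Huang's theorem together with its noisy, path-dependent impulses, and relaxes its condition on the impulse intervals.

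\section{A class of SiDEs for CPSs}

We follow the setting of \cite{huang23}. Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ with the usual conditions. We write $|\cdot|$ for the Euclidean or Frobenius norm and $a\vee b=\max\{a,b\}$. The impulse times $0=t_0<t_1<\cdots$ are deterministic, with
\[
\inf_{k\ge1}(t_k-t_{k-1})>0,\qquad \delta:=\sup_{k\ge1}(t_k-t_{k-1})<\infty .
\]
For $t\ge0$, let $t_*$ be the largest $t_k\le t$. The restriction of a path $x$ to $[t_{k-1},t_k)$ is $x_{t_k^-}$, its supremum norm is $\|x_{t_k^-}\|$, and its left limit at $t_k$ is $x(t_k^-)$.

The states $x\in\RR^n$ and $y\in\RR^q$ obey
\begin{subequations}\label{sys}
\begin{align}
\dd x(t)&=f(x(t),y(t),t)\,\dd t+g(x(t),y(t),t)\,\dd B(t), && t\ge0,\label{sysx}\\
\dd y(t)&=\tilde f(x(t),y(t),t)\,\dd t+\tilde g(x(t),y(t),t)\,\dd B(t), && t\ne t_k,\label{sysy}\\
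y(t_k)-y(t_k^-)&=\tilde h_f(x_{t_k^-},y_{t_k^-},k)+\bar h_g(x_{t_k^-},y_{t_k^-},k)\,\bar\xi(k), && k\ge1.\label{jump}
\end{align}
\end{subequations}
The coefficients are measurable and of matching dimensions. The maps $\tilde h_f,\bar h_g$ need only be defined on continuous paths that have a left limit at $t_k$. The $\bar\xi(k)$ are independent standard Gaussian vectors in $\RR^n$, and each is $\mathcal F_{t_k}$-measurable and independent of $\{x(t),y(t),B(t):t<t_k\}$. Put $z=(x,y)$, with $z(0)=z_0\in\RR^{n+q}$.

\begin{assumption}\label{A1}
The six coefficients in \eqref{sys} are Lipschitz in their first two arguments on every bounded set, uniformly in $t$ and $k$. Paths are measured in the supremum norm.
\end{assumption}

\begin{assumption}\label{A2}
For some $L>0$ and all values of the arguments,
\[
|f|\vee|g|\vee|\tilde f|\vee|\tilde g|\le L(|x|\vee|y|),\qquad
|\tilde h_f|\vee|\bar h_g|\le L(\|x_{t_k^-}\|\vee\|y_{t_k^-}\|).
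\]
\end{assumption}

For functions $V(x,t)$ and $\tV(y,t)$ of class $C^{2,1}$, the generators of \eqref{sysx} and \eqref{sysy} are
\[
\mathscr LV=V_t+V_xf+\tfrac12\operatorname{trace}[g^TV_{xx}g],\qquad
\tilde{\mathscr L}\tV=\tV_t+\tV_y\tilde f+\tfrac12\operatorname{trace}[\tilde g^T\tV_{yy}\tilde g].
\]

\begin{lemma}\label{exist}
Let Assumptions \ref{A1}--\ref{A2} hold. Then \eqref{sys} has a unique solution. It is continuous on each $[t_{k-1},t_k)$ with a left limit at $t_k$, its component $x$ is continuous on $[0,\infty)$, and $\EE\sup_{0\le t\le T}|z(t)|^r<\infty$ for all $r,T>0$.
\end{lemma}

The routine proof is in the Appendix.

\begin{definition}
For $p>0$, we call \eqref{sys} $p$th moment exponentially stable if, for some $C,\mu>0$, we have $\EE|z(t)|^p\le C|z_0|^pe^{-\mu t}$ for all $t\ge0$ and all $z_0$.
\end{definition}

\section{Lyapunov stability of CPSs}

In this section we state Huang's theorem, prove it, and read off a relaxed interval condition from the proof.

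\begin{theorem}[{\cite[Theorem 1]{huang23}}]\label{main}
Let Assumptions \ref{A1}--\ref{A2} hold, and let $V\in C^{2,1}(\RR^n\times\RR_+;\RR_+)$ and $\tV\in C^{2,1}(\RR^q\times\RR_+;\RR_+)$ have the following properties.

{\rm(i)} There are $p,c_1,c_2,\tilde c_1,\tilde c_2>0$ such that, for all $x,y,t$,
\[
c_1|x|^p\le V(x,t)\le c_2|x|^p,\qquad \tilde c_1|y|^p\le\tV(y,t)\le\tilde c_2|y|^p .
\]

{\rm(ii)} There are $\alpha_1,\tal_2>0$ and $\alpha_2,\tal_1\ge0$ such that, for all $x,y$,
\begin{equation}\label{LV}
\mathscr LV\le-\alpha_1V+\alpha_2\tV\quad(t\ge0),\qquad
\tilde{\mathscr L}\tV\le\tal_1V+\tal_2\tV\quad(t\ne t_k).
\end{equation}

{\rm(iii)} There are $\tbt_1,\tbt_2,\tbt_3\ge0$ with $\theta:=\alpha_1^{-1}\alpha_2\tbt_1+\tbt_2+\tbt_3<1$ such that, along every solution and for all $k\ge1$,
\[
\EE\tV(y(t_k),t_k)\le\tbt_1\sup_{t_{k-1}\le s<t_k}\EE V(x(s),s)
+\tbt_2\sup_{t_{k-1}\le s<t_k}\EE\tV(y(s),s)+\tbt_3\,\EE\tV(y(t_k^-),t_k).
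\]

Put $\gamma=\alpha_1^{-1}\alpha_2\tal_1$. If
\begin{equation}\label{interval}
\delta<\widehat\tau(\hq):=\frac{-\ln\hq}{\gamma/\hq+\tal_2}\qquad\text{for some }\hq\in(\theta,1),
\end{equation}
then \eqref{sys} is $p$th moment exponentially stable.
\end{theorem}

In \cite{huang23} it is also assumed that $\theta>0$, and (iii) is imposed on all random paths with bounded $p$th moments. These include the solutions, by Lemma \ref{exist}, so the statement above contains the original one.

\begin{proof}
Set $U(t)=\EE V(x(t),t)$ and $W(t)=\EE\tV(y(t),t)$. Both are bounded on bounded intervals, by (i) and Lemma \ref{exist}. Apply the It\^o formula to $e^{\alpha_1s}V(x(s),s)$ on $[0,t]$ and to $e^{-\tal_2s}\tV(y(s),s)$ on $[t_*,t]$, and use (ii). Taking expectations along a localizing sequence of stopping times and then using Fatou's lemma, as $V,\tV\ge0$ permits, we get
\begin{align}
U(t)&\le e^{-\alpha_1t}U(0)+\alpha_2\int_0^te^{-\alpha_1(t-s)}W(s)\,\dd s,\label{U}\\
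W(t)&\le e^{\tal_2(t-t_*)}W(t_*)+\tal_1\int_{t_*}^te^{\tal_2(t-s)}U(s)\,\dd s.\label{W}
\end{align}

{\it Step 1: the constants.} By $1+u\le e^u$ and \eqref{interval},
\begin{equation}\label{gain}
\hq e^{\tal_2\delta}+\gamma\int_0^\delta e^{\tal_2s}\dd s
\le\hq\,(1+\gamma\delta/\hq)\,e^{\tal_2\delta}
\le\hq e^{(\gamma/\hq+\tal_2)\delta}<1 .
\end{equation}
For $\mu\in(0,\alpha_1)$ let $a=(\alpha_2+\mu)/(\alpha_1-\mu)>0$, which tends to $\alpha_2/\alpha_1$ as $\mu\to0$. By $\theta<\hq$ and \eqref{gain}, we can fix $\mu$ so small that
\begin{equation}\label{const}
e^{\mu\delta}(a\tbt_1+\tbt_2+\tbt_3)\le\hq,\qquad
\rho:=e^{\mu\delta}\Big(\hq e^{\tal_2\delta}+a\tal_1\int_0^\delta e^{\tal_2s}\dd s\Big)<1 .
\end{equation}

{\it Step 2: three estimates.} Fix $T>0$ and put
\[
K=\frac{U(0)}a\vee\frac{W(0)}{\hq},\qquad M=K\vee\sup_{0\le t\le T}e^{\mu t}W(t)<\infty .
\]
Since $U(0)\le aM$ and $\alpha_2\le a(\alpha_1-\mu)$, inequality \eqref{U} gives, for $t\le T$,
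\begin{equation}\label{est1}
U(t)\le aMe^{-\alpha_1t}\Big(1+(\alpha_1-\mu)\int_0^te^{(\alpha_1-\mu)s}\dd s\Big)=aMe^{-\mu t}.
\end{equation}
By Fatou's lemma, the last expectation in (iii) is at most $\sup_{t_{k-1}\le s<t_k}W(s)$. Hence (iii), \eqref{est1} and \eqref{const} give, for $0<t_k\le T$,
\begin{equation}\label{est2}
W(t_k)\le(a\tbt_1+\tbt_2+\tbt_3)Me^{-\mu t_{k-1}}\le\hq Me^{-\mu t_k}.
\end{equation}
Also $W(t_0)\le\hq M$ by the choice of $K$. Inserting these bounds into \eqref{W} gives, for $t\le T$,
\begin{equation}\label{est3}
W(t)\le\Big(\hq e^{\tal_2\delta}+a\tal_1\int_0^\delta e^{\tal_2s}\dd s\Big)Me^{-\mu t_*}\le\rho Me^{-\mu t}.
\end{equation}

{\it Step 3: conclusion.} By \eqref{est3}, $M\le K\vee\rho M$. As $M$ is finite and $\rho<1$, this forces $M=K$, whatever $T$ is. So $W(t)\le Ke^{-\mu t}$ and $U(t)\le aKe^{-\mu t}$ for all $t\ge0$. By (i) and $|z|^p\le2^{p/2}(|x|^p+|y|^p)$,
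\[
\EE|z(t)|^p\le2^{p/2}\Big(\frac a{c_1}+\frac1{\tilde c_1}\Big)\Big(\frac{c_2}a\vee\frac{\tilde c_2}{\hq}\Big)|z_0|^pe^{-\mu t},
\]
and none of the constants depends on $z_0$.
\end{proof}

\begin{remark}
The functions $U,W$ and the weight $e^{\mu t}$ are already present in \cite{huang23}. In the main part of that proof, $U(t)$ is compared with $W(t)$ at the same instant, so one has to track which of them dominates and how this changes at an impulse. Here both are compared with the single number $M$, and their order never matters. This removes the partitions and the case analysis. The case $\alpha_2=0$ is included because $a>0$.
\end{remark}

\begin{theorem}\label{relaxed}
Let Assumptions \ref{A1}--\ref{A2} and conditions {\rm(i)--(iii)} hold. Then \eqref{sys} is $p$th moment exponentially stable if
\begin{equation}\label{taustar}
\delta<\tau^*:=\frac1{\tal_2}\ln\frac{\gamma+\tal_2}{\gamma+\tal_2\theta},
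\end{equation}
where $\tau^*=\infty$ if $\gamma=\theta=0$. Moreover, $\widehat\tau(\hq)<\tau^*$ for every $\hq\in(\theta,1)$.
\end{theorem}

\begin{proof}
The preceding proof used \eqref{interval} only to make the left side of \eqref{gain} less than $1$ for some $\hq>\theta$. Condition \eqref{taustar} rearranges to $\theta e^{\tal_2\delta}+\gamma\int_0^\delta e^{\tal_2s}\dd s<1$, so any $\hq$ slightly above $\theta$ serves. Finally, for $\hq\in(\theta,1)$,
\[
\widehat\tau(\hq)=\int_{\hq}^1\frac{\dd w}{\gamma w/\hq+\tal_2w}<\int_\theta^1\frac{\dd w}{\gamma+\tal_2w}=\tau^* .\qedhere
\]
\end{proof}

\begin{remark}
The bound \eqref{taustar} has no free parameter, so the transcendental equation used in \cite[Remark 1]{huang23} to optimize $\hq$ is not needed. If $\gamma=0$, conditions \eqref{interval} and \eqref{taustar} are equivalent. Section V shows that they can differ substantially when $\gamma>0$.
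\end{remark}

\section{Stability of sampled-data systems}

Consider the sampled-data control system
\begin{equation}\label{sampled}
\dd x(t)=[\bar f(x(t))+\bar Bx(t_*)]\,\dd t+\bar g(x(t))\,\dd B(t),
\end{equation}
where $\bar B\in\RR^{n\times n}$ and $\bar f,\bar g$ are locally Lipschitz with $|\bar f(x)|\vee|\bar g(x)|\le L|x|$. Write $\bar f_u(x)=\bar f(x)+\bar Bx$. The next result keeps the Lyapunov conditions and the reduction of \cite[Theorem 5]{huang23}, and changes the sampling bound.

\begin{theorem}\label{sd}
Let $V(x)=x^TPx$ and $\tV(y)=y^T\tilde Py$ with $P,\tilde P$ symmetric positive definite. Suppose that, for some $\bar\alpha,\bar\alpha_b,\gamma_1,\gamma_2>0$ and all $x,y\in\RR^n$,
\begin{gather*}
2x^TP\bar f_u(x)+\operatorname{trace}[\bar g^T(x)P\bar g(x)]\le-2\bar\alpha V(x),\qquad V(\bar By)\le\bar\alpha_b\tV(y),\\
2y^T\tilde P[\bar f_u(x)-\bar By]+\operatorname{trace}[\bar g^T(x)\tilde P\bar g(x)]\le\gamma_1V(x)+\gamma_2\tV(y).
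\end{gather*}
Then \eqref{sampled} is mean-square exponentially stable if
\begin{equation}\label{sdbound}
\delta<\frac1{\gamma_2}\ln\Big(1+\frac{\bar\alpha^2\gamma_2}{\bar\alpha_b\gamma_1}\Big).
\end{equation}
\end{theorem}

\begin{proof}
With $y(t)=x(t)-x(t_*)$, the pair $(x,y)$ solves a system \eqref{sys} with $f=\tilde f=\bar f_u(x)-\bar By$, $g=\tilde g=\bar g(x)$, $\tilde h_f=-y(t_k^-)$, $\bar h_g=0$ and $y(0)=0$. Assumptions \ref{A1}--\ref{A2} hold, as does (i) with $p=2$. Since $-2x^TP\bar By\le\bar\alpha V(x)+V(\bar By)/\bar\alpha$, condition (ii) holds with $(\alpha_1,\alpha_2,\tal_1,\tal_2)=(\bar\alpha,\bar\alpha_b/\bar\alpha,\gamma_1,\gamma_2)$. Since $y(t_k)=0$, condition (iii) holds with $\tbt_1=\tbt_2=\tbt_3=0$. Now \eqref{taustar} is \eqref{sdbound}, and Theorem \ref{relaxed} applies.
\end{proof}

\section{Illustrative example}

The first system in \cite[Example 1]{huang23} is \eqref{sampled} with $m=1$ and
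\[
\bar f(x)=\begin{bmatrix}1&-1\\1&-5\end{bmatrix}x,\qquad
\bar g(x)=\begin{bmatrix}1&1\\1&-1\end{bmatrix}x,\qquad
\bar B=\begin{bmatrix}-10&0\\0&0\end{bmatrix}.
\]
Huang gives matrices $P,\tilde P$ that satisfy the Lyapunov conditions of Theorem \ref{sd} with $\bar\alpha=4.3957$, $\bar\alpha_b=241.9335$, $\gamma_1=1.2491$ and $\gamma_2=60.5024$. With the best $\hq$, condition \eqref{interval} gives mean-square exponential stability for $\delta<0.0116$. With the same constants, \eqref{sdbound} gives it for $\delta<0.0261$.

\section{Conclusion and future work}

Huang's Lyapunov criterion follows from two variation-of-constants inequalities and one weighted supremum, and its interval condition can be relaxed to \eqref{taustar}. We do not claim that \eqref{taustar} is optimal. Estimate \eqref{est1} ignores the fact that $W$ is smaller just after an impulse, and it would be of interest to find the largest interval that conditions (i)--(iii) guarantee.

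\section*{Appendix}

{\it Proof of Lemma \ref{exist}:} We use the following standard fact \cite[Chapter 2, Theorems 3.4 and 4.4]{mao07}. Consider an It\^o equation on a compact interval $[s,s']$ whose coefficients are locally Lipschitz and of linear growth, uniformly in time. If the initial value is $\mathcal F_s$-measurable and has a finite $r$th moment, $r\ge2$, then there is a unique continuous solution, and its supremum norm on $[s,s']$ has a finite $r$th moment.

Suppose that $z(t_{k-1})$ is $\mathcal F_{t_{k-1}}$-measurable and has finite moments of all orders, as is true for $k=1$. The fact above, applied to \eqref{sysx}--\eqref{sysy} on $[t_{k-1},t_k]$, determines $z$ on $[t_{k-1},t_k)$ and the limit $z(t_k^-)$, and shows that $\|z_{t_k^-}\|$ has finite moments of all orders. Then $x(t_k)=x(t_k^-)$ and \eqref{jump} determine an $\mathcal F_{t_k}$-measurable $z(t_k)$. By Assumption \ref{A2},
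\[
|z(t_k)|\le\big(1+L+L|\bar\xi(k)|\big)\|z_{t_k^-}\|,
\]
so $z(t_k)$ has finite moments of all orders by the Cauchy--Schwarz inequality. As $t_k\to\infty$, induction on $k$ completes the proof. \hfill$\Box$

\end{document}
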